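# On Ranking and Minimax Rates under Two Entropy Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rejchel (2012) bounded the excess convex risk in ranking by $n^{-2/(2+V_1)}$ under two entropy conditions with exponents $V_1,V_2<1$. The first condition involves the distribution of the features, and the second involves only empirical measures. We find the worst-case minimax exponent for bounded, convex, pointwise separable families and smooth, strongly convex losses, for all $V_1\in(0,2)\setminus\{1\}$ and $V_1\le V_2\le\infty$. If $V_1>1$, the exponent is the smaller of $2/(2+V_1)$ and $\max(2/V_2-1/2,\,1/V_2)$. Hence, when $V_1>1$ and $V_2>4(2+V_1)/(6+V_1)$, the degenerate part of Hoeffding's decomposition determines the best rate available to any estimator. If $V_1<1$, the second condition can be deleted.

**Keywords:** convex risk minimization, excess risk, minimax lower bound, metric entropy, U-process

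## 1. Introduction

In ranking one observes the features of two objects and has to decide which object is better. Let $Z_i=(X_i,Y_i)$ be independent random vectors with distribution $P$ on $\mathcal X\times\mathbb R$, where $\mathcal X$ is a Borel subset of a Euclidean space. A ranking rule is a function $f:\mathcal X\times\mathcal X\to\mathbb R$ whose sign predicts $s=\operatorname{sign}(y_1-y_2)$. For a convex loss $\psi$ put $\psi_f(z_1,z_2)=\psi[sf(x_1,x_2)]$ and
$$Q(f)=\mathbb E\,\psi_f(Z_1,Z_2),\qquad Q_n(f)=\frac1{n(n-1)}\sum_{i\ne j}\psi_f(Z_i,Z_j).$$
Let $f^*$ and $f_n$ minimize $Q$ and $Q_n$ over a family $\mathcal F$. We assume that these minimizers exist and that $n\ge2$.

Since Clémençon et al. (2008), the usual way to bound the excess risk $Q(f_n)-Q(f^*)$ has been to split $Q_n-Q$ into an empirical process and a degenerate U-process, and to show that the latter is negligible. Rejchel (2012, Theorem 8) did this for convex families under two conditions. The entropy of $\mathcal F$ at radius $t$ is $O(t^{-V_1})$ for the product of the marginal $P^X$ with an empirical measure, and it is $O(t^{-V_2})$ for the empirical measure of pairs. The resulting rate $n^{-2/(2+V_1)}$ does not involve $V_2$. His Remark 7 points out that the proof needs $V_1,V_2<1$, although the customary range for such exponents is $(0,2)$.

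The same two conditions and the same restriction appear in the oracle inequality of Zhou et al. (2023, Assumption 4). Larger families have been handled by passing to $\lfloor n/2\rfloor$ independent pairs (Rejchel, 2015), a reduction that does not separate the two terms of the decomposition. With a single uniform entropy exponent $V$, the minimax rates in regression are $n^{-2/(2+V)}$ for $V<2$ and $n^{-1/V}$ for $V>2$ (Rakhlin et al., 2017). Lower bounds for bipartite ranking under smoothness and noise conditions are given by Clémençon and Robbiano (2011). These results do not tell us whether $V_2$ is a by-product of the proof or a real obstacle to learning.

We answer this question for smooth, strongly convex losses and bounded, convex, pointwise separable families. Define
$$\gamma(V)=\max\Big(\frac2V-\frac12,\ \frac1V\Big),\qquad
\beta=\begin{cases}\dfrac2{2+V_1}&\text{if }0<V_1<1,\\[2mm] \min\Big(\dfrac2{2+V_1},\ \gamma(V_2)\Big)&\text{if }1<V_1<2,\end{cases}\tag{1}$$
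where $V_1\le V_2\le\infty$ and $\gamma(\infty)=0$. Our main contribution is a single family, on a countable space, for which no estimator beats the rate $n^{-\beta}$. The estimator is allowed to leave the family. We complement this by showing that $f_n$ attains $n^{-\beta}$, up to a factor $\ln n$ in one region of the exponents. In particular, the rate $n^{-2/(2+V_1)}$ can be out of reach even when both exponents are below two.

The example hides one useful rule among many rules that are nearly zero under the unknown marginal. This idea is due to Dudley et al. (1994), who used it to show that an entropy bound does not imply learnability; see also Hopkins et al. (2023). The difficulty here is that the whole convex hull must have the prescribed entropy at every scale, and for arbitrary empirical measures. We achieve this with a random code that is dense globally and sparse on every small set.

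Section 2 states the assumptions and proves the lower bounds. Section 3 contains the upper bounds. Section 4 gives the main theorem, examples, and the cases that remain open.

## 2. Lower Bounds

Throughout the paper $\psi:\mathbb R\to[0,\infty)$ is convex and $\psi'(0)<0$. Its restriction to $[-1,1]$ is twice continuously differentiable with $\psi''>0$. The exponential, logistic and truncated quadratic losses qualify.

We call $\mathcal F$ *admissible* if it is a convex family of measurable rules with $|f|\le1$ and $f(x_1,x_2)=-f(x_2,x_1)$, and it is pointwise separable. The last condition means that every element is a pointwise limit of a sequence from one countable subfamily. It is automatic when $\mathcal X$ is countable. We write $N(t,\mathcal F,\nu)$ for the covering number in $\mathbb L^2(\nu)$.

**Assumption B1** For every finitely supported probability measure $\mu$ on $\mathcal X$ and every $t>0$,
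$$\ln N(t,\mathcal F,P^X\otimes\mu)\le Dt^{-V_1}.$$

**Assumption B2** For every such $\mu$ and every $t>0$,
$$\ln N(t,\mathcal F,\mu\otimes\mu)\le Dt^{-V_2}.$$
The value $V_2=\infty$ means that this assumption is not imposed.

Up to constants, these are the two parts of Assumption B of Rejchel (2012), required for all sample sizes and all sample values. Indeed, rules vanish on the diagonal, and each $\mu$ is at most twice some empirical measure.

The law of large numbers, applied to finite packings, extends both bounds to arbitrary probability measures $\mu$. In particular, B1 bounds the entropy in $\mathbb L^2(P^X\otimes P^X)$. Also, B2 applied to $(P^X+\mu)/2$ gives B1 with exponent $V_2$. Thus nothing is lost by assuming $V_1\le V_2$.

Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $\psi,D,V_1,V_2$. Requiring the centres of a cover to lie in the set at most doubles the radius, and we use this without comment.

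For a subset $T$ of a Euclidean space let $w(T)=\mathbb E\sup_{x\in T}\langle G,x\rangle$, where $G$ is standard Gaussian. Taking the convex hull does not change $w$. The inequalities of Sudakov and Dudley (see Pisier, 1989) state that
$$\ln N(t,T)\le C\,\frac{w(T)^2}{t^2},\qquad w(T)\le C\int_0^\infty\sqrt{\ln N(t,T)}\,dt.\tag{2}$$
If $T$ lies in a subspace of dimension at most $m$, it follows that
$$\ln N(t,T)\le C\,m^{1-v/2}\big(w(T)/t\big)^v\qquad(t>0,\ 1\le v\le2).\tag{3}$$
To see this, put $t_0=w(T)/\sqrt m$. For $t\ge t_0$, use (2) directly. For $t<t_0$, refine a $t_0$-cover volumetrically, which gives the bound $Cm+m\ln(3t_0/t)$.

In all our examples $Y=J+\eta$, where $J\in\{0,1\}$ is a label and $\eta$ is uniform on $(0,1)$ and independent of $(X,J)$. Ties therefore have probability zero. An *estimator* $\hat f$ is any real-valued rule that depends measurably on $Z_1,\dots,Z_n$.

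### 2.1 Empirical Term

The first lower bound is a routine hypercube argument. Let $\Omega_0=\{1,2,\dots\}$ and
$$\mathcal F_0=\big\{g(x_1)-g(x_2):\ |g(x)|\le\tfrac12x^{-1/V_1}\text{ for all }x\in\Omega_0\big\}.$$
Discretizing $g$ shows that the entropy of $\mathcal F_0$ in the supremum norm is at most $\sum_{x\le t^{-V_1}}\ln(Cx^{-1/V_1}/t)\le Ct^{-V_1}$.

**Lemma 1** *For every $n$ and every estimator $\hat f$ there is a distribution on $\Omega_0\times\mathbb R$ with*
$$\mathbb EQ(\hat f)-\min_{\mathcal F_0}Q\ge cn^{-2/(2+V_1)}.$$

**Proof** Put $m=\lceil C_0n^{V_1/(2+V_1)}\rceil$, where $C_0$ is a large constant, and set
$$\lambda=(m+1)^{-1/V_1},\qquad \kappa=-\frac{\psi'(\lambda)-\psi'(-\lambda)}{2[\psi'(\lambda)+\psi'(-\lambda)]}.$$
Then $0<\kappa\le C\lambda\le1/4$.

Let $P^X$ give mass $1/2$ to the point $1$ and mass $1/(2m)$ to each of $2,\dots,m+1$. For $\sigma\in\{-1,1\}^{m+1}$ with $\sigma_1=1$, let $\mathbb P(J=1\mid X=x)=1/2+\kappa\sigma_x$. Then
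$$\mathbb P(Y_1>Y_2\mid X_1=x_1,X_2=x_2)=\tfrac12+\tfrac\kappa2(\sigma_{x_1}-\sigma_{x_2}).$$
By the choice of $\kappa$, the conditional risk has zero derivative at $f_\sigma(x_1,x_2)=\lambda(\sigma_{x_1}-\sigma_{x_2})/2$. So $f_\sigma$ minimizes $Q$ among all rules, and it extends to an element of $\mathcal F_0$.

Put $\hat\sigma_x=1$ if $\hat f(1,x)<\lambda/2$ and $\hat\sigma_x=-1$ otherwise. The conditional risk is convex on $\mathbb R$ and strongly convex on $[-1,1]$. Hence
$$Q(\hat f)-Q(f_\sigma)\ge\frac{c\lambda^2}m\,\#\{x\ge2:\hat\sigma_x\ne\sigma_x\}.$$
If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the sample is at most $Cn\lambda^2/m$. This is at most $1/2$ for large $C_0$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the expected number of errors is at least $m/4$ for some $\sigma$. ■

### 2.2 A Locally Sparse Code

Fix an integer $d\ge4$ and put $k=2^d$ and $M=k2^k$. Write $[k]=\{1,\dots,k\}$, and for an integer $q$ let $\Omega_d=[k]\times[q]$.

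Our code has $q^{d+1}$ words. A word $a$ consists of two maps $c_a:[k]\to[q]$ and $b_a:[k]\to\{0,1\}$. Let $\Gamma_a\subset\Omega_d$ be the graph of $c_a$, and split it into the two parts
$$\Gamma_a^b=\{(u,c_a(u)):b_a(u)=b\},\qquad b=0,1.$$

**Lemma 2** *For sufficiently large $q$ there is a code with the following properties.*

*(a) Every $S\subset\Omega_d$ with $|S|\le M$ satisfies $\sum_a(|\Gamma_a\cap S|-d-1)_+\le|S|$.*

*(b) If $u_1,\dots,u_d$ are distinct and $a$ is a uniformly chosen word, then the law of $(c_a(u_i),b_a(u_i))_{i\le d}$ is within $1/k$ of the uniform law in total variation.*

**Proof** Choose all values $c_a(u)$ and $b_a(u)$ independently and uniformly. We keep $d,k,M$ fixed and let $q\to\infty$.

Suppose that (a) fails for a set of $m\le M$ points. Then some $j\le m+1$ words have together at least $(d+1)j+m+1$ incidences with these points. There are at most $(kq)^mq^{(d+1)j}2^{mj}$ choices of the points, the words and the pattern of incidences. Each pattern occurs with probability at most $q^{-(d+1)j-m-1}$. Summing over $m$ and $j$ shows that (a) fails with probability $O(1/q)$.

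The law in (b) is the empirical distribution of $q^{d+1}$ independent uniform draws from a set of size $(2q)^d$. Its expected distance from the uniform law is at most $\sqrt{2^d/q}$. There are at most $k^d$ tuples, so the probability that (b) fails also tends to zero. ■

Fix such a code. Applying (a) to $S=\Gamma_a\cap\Gamma_{a'}$ gives
$$|\Gamma_a\cap\Gamma_{a'}|\le2d+2\qquad(a\ne a').\tag{4}$$
Associate with each word the rule
$$f_a(x_1,x_2)=\mathbb I_{\Gamma_a^1}(x_1)\,\mathbb I_{\Gamma_a^0}(x_2)-\mathbb I_{\Gamma_a^0}(x_1)\,\mathbb I_{\Gamma_a^1}(x_2),$$
and let $\mathcal K_d$ be the convex hull of all the rules $\pm f_a$. The next lemma is the key estimate. Its exact power of $d$ produces the exponent $\gamma$.

**Lemma 3** *Let $1<v\le2$. For all probability measures $\mu,\mu'$ on $\Omega_d$ and all $t>0$,*
$$\ln N(t,\mathcal K_d,\mu\otimes\mu')\le C_v\,d^{\,2-v/2}\,t^{-v},$$
*where $C_v$ depends only on $v$.*

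**Proof** We first approximate the indicators of the sets $\Gamma_a^b$ by subspaces of $\mathbb L^2(\mu)$. Let $S$ be the set of points of mass greater than $1/M$. For any collection $\mathcal A$ of words, Lemma 2(a) gives
$$\sum_{a\in\mathcal A}(|\Gamma_a\cap S|-d-1)_+\le\Big|\bigcup_{a\in\mathcal A}(\Gamma_a\cap S)\Big|.$$
By Hall's marriage theorem there are pairwise disjoint sets $\Gamma_a^\circ\subset\Gamma_a\cap S$, each omitting at most $d+1$ points of $\Gamma_a\cap S$.

For $m\ge1$ consider the span of the following indicators:

- those of single points of mass greater than $1/m$;
- those of the sets $\Gamma_a^\circ\cap\Gamma_a^b$ with $\mu(\Gamma_a^\circ)>1/m$.

By disjointness this span has dimension at most $3m$. Subtract from $\mathbb I_{\Gamma_a^b}$ the indicator of $\Gamma_a^\circ\cap\Gamma_a^b$, if it is on the list, and then remove the remaining points of mass greater than $1/m$. What is left is the indicator of a set of at most $k$ points, each of mass at most $1/m$. This set consists of a part of $\Gamma_a^\circ$ of mass at most $1/m$, at most $d+1$ other points of $S$, and at most $k$ points outside $S$. Its measure is therefore at most
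$$\min\Big(\frac{d+2}m+2^{-k},\ \frac km\Big)\le\frac{d+3+\log_2m}m.\tag{5}$$
Here we used the first expression for $m\le2^k$ and the second one otherwise.

Let $L_i$ be the sum of these subspaces for $m=d,2d,\dots,2^id$, and put $L_{-1}=\{0\}$. Then $\dim L_i\le6d2^i$, and $L_i=\mathbb L^2(\mu)$ for large $i$. Let $\Pi_i$ be the orthogonal projection onto $L_i\ominus L_{i-1}$. By (5),
$$\|\Pi_i\mathbb I_{\Gamma_a^b}\|^2\le C(1+i)2^{-i}.$$
Define $\Pi'_j$ in the same way for $\mu'$. The projections $\Pi_i\otimes\Pi_j'$ decompose $\mathbb L^2(\mu\otimes\mu')$ orthogonally. With $l=i+j$, they have rank at most $36d^22^l$ and satisfy
$$\|(\Pi_i\otimes\Pi'_j)f_a\|\le C(1+l)2^{-l/2}.\tag{6}$$

By (4), two different sets $\Gamma_a^b$ share at most $2d+2$ points. So these sets form a class of VC dimension at most $2d+3$. The entropy bound for VC classes (van der Vaart and Wellner, 1996, Theorem 2.6.4) gives
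$$\ln N(t,\{\pm f_a\},\mu\otimes\mu')\le Cd\ln(C/t)\qquad(0<t\le1).$$
Projections do not increase entropy. Dudley's inequality and (6) thus show that $T_{ij}=(\Pi_i\otimes\Pi_j')\mathcal K_d$ satisfies
$$w(T_{ij})\le C\sqrt d\,(1+l)^{3/2}2^{-l/2}.$$

Cover each $T_{ij}$ at radius $ct(1+l)^{-2}$, using (3). By orthogonality the product of these covers is a cover of $\mathcal K_d$ of radius at most $t/2$. The logarithm of its size is at most
$$C\sum_{i,j\ge0}(d^22^l)^{1-v/2}\Big(\frac{\sqrt d\,(1+l)^{7/2}2^{-l/2}}t\Big)^v
=Cd^{\,2-v/2}t^{-v}\sum_{l\ge0}(1+l)^{1+7v/2}\,2^{l(1-v)}.$$
The series converges because $v>1$. ■

### 2.3 Degenerate Component

We now combine the codes for all sample sizes into one family.

**Theorem 4** *Let $1<V_1<2$ and $V_1\le V_2\le\infty$. There are a constant $D$, an admissible family $\mathcal F$ on a countable space satisfying B2, and a set $\mathcal P$ of distributions satisfying B1, such that for every $n$ and every estimator $\hat f$,*
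$$\sup_{P\in\mathcal P}\big[\mathbb EQ(\hat f)-Q(f^*)\big]\ge c\max\big(n^{-2/(2+V_1)},\ n^{-\gamma(V_2)}\big).$$

**Proof** Write $V=V_2$ and $\gamma=\gamma(V)$. Let $\mathcal X$ be the disjoint union of the blocks $\Omega_0$ and $\Omega_d$, $d=4,8,16,\dots$, identified with a subset of $\mathbb R$. Put $\mathcal F_d=d^{-\gamma}\mathcal K_d$ for $d\ge4$.

Let $\mathcal F$ consist of the rules that vanish on pairs from different blocks and whose restriction to each $\Omega_d\times\Omega_d$ lies in $\mathcal F_d$, including $d=0$. This family is admissible. It is compact under pointwise convergence, so minimizers exist.

For a word $a$ of the code on $\Omega_d$, define $P_a$ by drawing $u$ uniformly from $[k]$ and setting $X=(u,c_a(u))$ and $J=b_a(u)$. Let $\mathcal P$ consist of all these distributions and those of Lemma 1.

*Assumption B2.* The squared norm in $\mathbb L^2(\mu\otimes\mu)$ is a sum over blocks, so we may cover the blocks separately. The family $\mathcal F_0$ contributes entropy at most $Ct^{-V}$. For $d\ge4$ let $\pi_d=\mu(\Omega_d)$ and let $\mu_d$ be the conditional measure on $\Omega_d$. Blocks with $\pi_d=0$ can be ignored.

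Suppose first that $V<2$, so that $\gamma=2/V-1/2$. Lemma 3 gives
$$\ln N(t,\mathcal F_d,\mu_d\otimes\mu_d)\le C_v\,d^2(d^{2/V}t)^{-v}\qquad(1<v\le2).$$
Choose $\theta>0$ with $V\pm2\theta\in(1,2]$. For fixed $t$ put $z_d=d^{2/V}t$ and $\tau_d=\min(z_d,1/z_d)$. Cover $\mathcal F_d$ at radius $\tau_d^{\theta/2}t$, taking $v=V+2\theta$ if $z_d\ge1$ and $v=V-2\theta$ otherwise. The entropy is at most
$$Ct^{-V}z_d^{V-v}\tau_d^{-\theta v/2}\le Ct^{-V}\tau_d^\theta.$$
The numbers $z_d$ form a geometric progression, so $\sum_d\tau_d^\theta\le C$ uniformly in $t$. The product cover thus has radius at most $Ct$ and entropy at most $Ct^{-V}$.

Suppose now that $2\le V<\infty$. Rules in $\mathcal F_d$ are bounded by $d^{-1/V}$, so one ball suffices when $t\ge d^{-1/V}$. For smaller $t$, Lemma 3 with $v=2$ bounds the entropy by
$$Cd\,(d^{-1/V}/t)^2\le Cd\,(d^{-1/V}/t)^V=Ct^{-V}.$$
Cover $\mathcal F_d$ in $\mathbb L^2(\mu_d\otimes\mu_d)$ at radius $t/\sqrt{\pi_d}$. The squared radius of the product cover is at most $\sum_d\pi_d^2t^2/\pi_d\le t^2$. Its entropy is at most $Ct^{-V}\sum_d\pi_d^{V/2}\le Ct^{-V}$.

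*Assumption B1.* Each $P^X$ lives on one block, and only that block contributes to the norm in $\mathbb L^2(P^X\otimes\mu)$. This settles the distributions of Lemma 1. For $P_a$ we may assume that $\mu$ lives on $\Omega_d$. We have
$$\mathcal F_d\subset[-1,1]f_a+\mathcal K',\qquad \mathcal K'=\operatorname{conv}\{\pm f_{a'}:a'\ne a\}.$$
The segment has entropy at most $Ct^{-V_1}$. Since $|f_{a'}(x_1,x_2)|\le\mathbb I_{\Gamma_{a'}}(x_1)$, inequality (4) puts $\mathcal K'$ in the ball of radius $\rho_d=\sqrt{(2d+2)2^{-d}}$ about zero. Lemma 3 with $v=(1+V_1)/2$ yields
$$\ln N(t,\mathcal K',P_a^X\otimes\mu)\le Cd^2t^{-v}\,\mathbb I(t<\rho_d)\le Cd^2\rho_d^{V_1-v}\,t^{-V_1}.$$
The factor $d^2\rho_d^{V_1-v}$ is bounded in $d$, which proves B1.

*The risk.* The first lower bound follows from Lemma 1. For the second, let $d$ be the smallest power of two with $d\ge\max(n+2,d_0)$, where $d_0$ is a large constant. Choose a word $a$ uniformly and draw $Z_1,\dots,Z_{n+2}$ from $P_a$. Call their unconditional joint law $\Lambda$.

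Two of the positions $u_i$ coincide with probability at most $d(d-1)/(2k)$. By Lemma 2(b), $\Lambda$ is therefore within $\delta_d=d^22^{-d}$ in total variation of the law under which the pairs $(X_i,J_i)$ are independent and uniform on $\Omega_d\times\{0,1\}$. That law is invariant under exchanging $Y_{n+1}$ and $Y_{n+2}$. Hence $\Lambda$ and its image $\Lambda'$ under this exchange are within $2\delta_d$ of each other.

Put $H=\operatorname{sign}(Y_{n+1}-Y_{n+2})\,\hat f(X_{n+1},X_{n+2})$. The average of $\mathbb EQ(\hat f)$ over $a$ equals both $\int\psi(H)\,d\Lambda$ and $\int\psi(-H)\,d\Lambda'$. Since $\psi$ is nonnegative and convex, this average is at least
$$\int\frac{\psi(H)+\psi(-H)}2\,d(\Lambda\wedge\Lambda')\ge(1-2\delta_d)\,\psi(0).\tag{7}$$

On the other hand, choose $c_0\in(0,1]$ such that $\psi(\lambda)\le\psi(0)-c\lambda$ on $[0,c_0]$. Take $\lambda=c_0d^{-\gamma}$, so that $\lambda f_a$, extended by zero, belongs to $\mathcal F$. Under $P_a$ its loss is $\psi(\lambda)$ when the two labels differ and $\psi(0)$ when they agree. On average over $a$ they differ with probability at least $1/2-\delta_d$. The average of $Q(f^*)$ is thus at most
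$$\psi(0)-c\,(\tfrac12-\delta_d)\,d^{-\gamma}.\tag{8}$$
For large $d_0$, the difference between (7) and (8) is at least $cd^{-\gamma}\ge cn^{-\gamma}$. ■

## 3. Generalization Bounds

For a kernel $h$ we write $Ph(z)=\mathbb Eh(z,Z_1)$ and $P^2h=\mathbb Eh(Z_1,Z_2)$. We write $U_nh$ for its U-statistic and $\|h\|$ for its norm in $\mathbb L^2(P\otimes P)$. Let $P_n$ be the empirical measure of the sample and $P_n'$ that of an independent copy. The size of the degenerate component will be measured by
$$W_n(h)=\big[(P_n-P)\otimes(P_n'-P)\big]h,\qquad \Delta_n=\sup_{|\xi|\le1}\ \mathbb E\sup_{g\in\mathcal F-\mathcal F}|W_n(\xi g)|,$$
where $\xi$ runs over nonrandom measurable kernels. For fixed $\xi$ the index set is convex, which is generally false for $\{\psi_f:f\in\mathcal F\}$.

### 3.1 Linearization of the Loss

We use two facts about a countable class $\Phi$ of functions with $|\phi|\le C$ and $P\phi^2\le\sigma^2$. Let $R=\sup_\Phi|(P_n-P)\phi|$. Talagrand's inequality in moment form (Giné et al., 2000, Proposition 3.1) gives
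$$\|R\|_p\le C\big(\mathbb ER+\sigma\sqrt{p/n}+p/n\big),\qquad p\ge2.\tag{9}$$
Suppose also that $0<\sigma\le C$ and that $\Phi$ has entropy at most $Ct^{-V_1}$, with $V_1<2$, for all finitely supported measures. Then (van der Vaart and Wellner, 2011, Theorem 2.1)
$$\mathbb ER\le C\big(\sigma^{1-V_1/2}/\sqrt n+\sigma^{-V_1}/n\big).\tag{10}$$

**Theorem 5** *Let $\mathcal F$ be admissible and satisfy B1 with $0<V_1<2$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$, all $f\in\mathcal F$ satisfy*
$$Q(f)-Q(f^*)\le2[Q_n(f)-Q_n(f^*)]+C\Big(n^{-2/(2+V_1)}+\Delta_n+\frac{\ln(2/\alpha)}n\Big).$$

**Proof** By separability it suffices to consider $f$ in a countable subfamily. Put $r^2=n^{-2/(2+V_1)}+\ln(2/\alpha)/n$. We may assume that $r\le1$, since otherwise the claim is trivial.

Choose an $r$-net $\mathcal N\subset\mathcal F$ for $\|\cdot\|$ with $\ln|\mathcal N|\le Cr^{-V_1}\le Cnr^2$. Set
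$$p=2+\ln|\mathcal N|+\ln(2/\alpha)\le Cnr^2.$$

Given $f$, take $f_0\in\mathcal N$ within distance $r$ and put $\xi_0=s\psi'(sf_0)$. Pointwise,
$$0\le\psi_f-\psi_{f_0}-\xi_0(f-f_0)\le C(f-f_0)^2.$$
Write $\mathcal E(f)=Q(f)-Q(f^*)$. It follows that
$$\mathcal E(f)-[Q_n(f)-Q_n(f^*)]\le(P^2-U_n)(\psi_{f_0}-\psi_{f^*})+(P^2-U_n)[\xi_0(f-f_0)]+Cr^2.\tag{11}$$

Convexity of $\mathcal F$ and strong convexity of $\psi$ give $\|s(f-f^*)\|^2\le C\mathcal E(f)$. Hence $\|\psi_{f_0}-\psi_{f^*}\|\le C(r+\sqrt{\mathcal E(f)})$. By Bernstein's inequality for U-statistics (Hoeffding, 1963), a fixed kernel with $|h|\le C$ satisfies $(P^2-U_n)h\le C(\|h\|\sqrt{p/n}+p/n)$ with probability at least $1-e^{-p}$. Take a union bound over $\mathcal N$. With probability at least $1-\alpha/2$, the first term on the right of (11) is at most
$$Cr\big(r+\sqrt{\mathcal E(f)}\big)\le\tfrac12\mathcal E(f)+Cr^2\quad\text{for all }f.$$

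For the second term, fix $f_0$ and let $\mathcal H$ be the class of symmetric kernels $\xi_0(f-f_0)$ with $\|f-f_0\|\le r$. We claim that
$$\Big\|\sup_{h\in\mathcal H}|(U_n-P^2)h|\Big\|_p\le C(r^2+\Delta_n).\tag{12}$$
A random variable exceeds $e$ times its $p$-norm with probability at most $e^{-p}$. So (12) and a second union bound finish the proof.

To prove (12) we apply (9) conditionally, following the method of Giné et al. (2000) and Adamczak (2006). By monotone convergence we may take $\mathcal H$ finite.

The classes $\{Ph\}$ and $\{P(h^2)\}$ are bounded and have $\mathbb L^2(P)$-norms at most $Cr$. They inherit the entropy bound of B1 by Jensen's inequality. Thus (9) and (10) give
$$\Big\|\sup_h|(P_n-P)Ph|\Big\|_p\le Cr^2,\qquad \|\Sigma\|_p\le Cr^2,\quad\text{where }\Sigma=\sup_hP_nP(h^2).\tag{13}$$
The first bound handles the empirical term of Hoeffding's decomposition. By decoupling (de la Peña and Giné, 1999, Theorem 3.1.1), the supremum of the degenerate term has $p$-norm at most $C\|W\|_p+C/n$, where $W=\sup_h|W_n(h)|$. The summand $C/n$ accounts for the diagonal.

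Condition on the primed sample. The functions $z\mapsto(P_n'-P)h(z,\cdot)$ have second moments at most $2\Sigma'+Cr^2$, where $\Sigma'$ is the primed copy of $\Sigma$. Let $W'$ be the conditional expectation of $W$. By (9) and (13),
$$\|W\|_p\le C(\|W'\|_p+r^2).$$

The variable $W'$ is itself the supremum of an empirical process:
$$W'=\sup_\tau|(P_n'-P)\phi_\tau|,\qquad \phi_\tau(z')=\mathbb E\big[(P_n-P)\tau(\cdot,z')\big].$$
Here $\tau$ runs over the random elements of $\mathcal H\cup(-\mathcal H)$ determined by the unprimed sample. A countable collection of them, dense in probability, suffices. The functions $\phi_\tau$ are bounded, and Jensen's inequality gives $P\phi_\tau^2\le2\mathbb E\Sigma+Cr^2\le Cr^2$. One more application of (9) yields $\|W'\|_p\le C(\mathbb EW+r^2)$. Since $\mathbb EW\le C\Delta_n$, we obtain (12). ■

### 3.2 On the Quantity $\Delta_n$

The following decomposition is a variant of arguments in Milman and Pisier (1987) and Pisier (1989). It rests on the $MM^*$-estimate of Figiel and Tomczak-Jaegermann and of Pisier (see Pisier, 1989, Chapters 2 and 3). This states that every symmetric convex body $K\subset\mathbb R^m$ has an invertible linear image $AK$ with
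$$\mathbb E\|G\|_{AK}\cdot w(AK)\le Cm\ln(m+1),\tag{14}$$
where $\|\cdot\|_{AK}$ is the norm with unit ball $AK$.

**Lemma 6** *Let $T\subset\mathbb R^{2^L}$ be a symmetric convex set with $\ln N(t,T)\le Dt^{-V}$ for all $t>0$. There is an orthogonal decomposition $\mathbb R^{2^L}=E_0\oplus\dots\oplus E_L$ with $\dim E_l\le2^l$, such that the projection $T_l$ of $T$ onto $E_l$ satisfies*
$$w(T_l)\le C(l+1)\,2^{l(1/2-1/V)}.$$
*The constant depends only on $D$ and $V$.*

**Proof** Add a ball of radius $2^{-L/V}$ to the closure of $T$. For each $m\le2^L$, the resulting body is covered by at most $e^m$ balls of radius $Cm^{-1/V}$. Each of its $m$-dimensional projections therefore has volume radius at most $Cm^{-1/V}$. (The volume radius is the radius of the ball of the same volume.)

Let $K$ be its projection onto a subspace of dimension $2m$, starting with the whole space. By (14), rotation invariance and scaling, there is a positive definite $A$ with
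$$\mathbb E\|G\|_{AK}\le\sqrt m,\qquad w(AK)\le C\sqrt m\,\ln(2m+1).$$
Let $E$ be spanned by eigenvectors for the $m$ smallest eigenvalues of $A$, and let $\lambda$ be the largest of these eigenvalues. Write $\Pi_E$ for the orthogonal projection onto $E$.

Jensen's inequality gives $\mathbb E\|\Pi_EG\|_{AK}\le\sqrt m$. So the average of $\|\cdot\|_{AK}$ over the unit sphere of $E$ is at most $C$. By polar integration and Jensen's inequality, $AK\cap E$ has volume radius at least $c$. Since $AK\cap E\subset A\Pi_EK$, we get $c\le C\lambda m^{-1/V}$.

On $E^\perp$ the map $A^{-1}$ has norm at most $1/\lambda$. Therefore
$$w(\Pi_{E^\perp}K)\le w(AK)/\lambda\le Cm^{1/2-1/V}\ln(2m+1).$$
Take $E_l=E^\perp$, where $2^l=2m$, and repeat the argument inside $E$. The last remaining line is $E_0$, and the projection onto it has length at most $C$. ■

**Lemma 7** *Let $\mathcal F$ be admissible.*

*(a) If B1 holds with $V_1<1$, then $\Delta_n\le C/n$.*

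*(b) If B2 holds with $3/2\le V_2<2$, then $\Delta_n\le Cn^{-\gamma(V_2)}\ln n$.*

*(c) If B2 holds with $2\le V_2<\infty$, then $\Delta_n\le Cn^{-\gamma(V_2)}$.*

**Proof** (a) Fix $\xi$. By separability and monotone convergence it is enough to treat the symmetric convex hull $T$ of finitely many kernels $\xi g$. This hull lies in $\xi(\mathcal F-\mathcal F)$, so its entropy in $\mathbb L^2(P\otimes P)$ is at most $Ct^{-V_1}$.

The process $nW_n$ is linear and satisfies $\mathbb E[nW_n(h)]^2\le\|h\|^2$. On the span of $T$ it therefore has the form $\langle\zeta,h\rangle$ almost surely, with $\mathbb E\|\Pi_E\zeta\|^2\le\dim E$ for every subspace $E$. Pad the dimension to a power of two and apply Lemma 6. Every point of the symmetric set $T_l$ has norm at most $Cw(T_l)$. Thus
$$n\,\mathbb E\sup_T|W_n|\le C\sum_l2^{l/2}w(T_l)\le C\sum_l(l+1)2^{l(1-1/V_1)}\le C.$$

(b) Symmetrize in each of the two samples. This gives
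$$\mathbb E\sup_g|W_n(\xi g)|\le\frac4n\,\mathbb E\sup_{x\in T}\langle\zeta,x\rangle.\tag{15}$$
Now $\zeta=(\varepsilon_i\varepsilon_j')_{i,j\le n}$ is built from two independent Rademacher sequences, and $T$ is the set of matrices $\big(n^{-1}(\xi g)(Z_i,Z_j')\big)_{i,j}$ with $g\in\mathcal F-\mathcal F$.

Fix the samples. The set $T\subset\mathbb R^{n^2}$ is symmetric and convex. By B2 for the pooled sample, its entropy is at most $Ct^{-V_2}$.

The vector $\zeta$ is centred with identity covariance, and $\|\langle\zeta,x\rangle\|_p\le p\|x\|$ for $p\ge2$ by hypercontractivity. Let $T'$ lie in a subspace of dimension at most $m$. Chaining down to radius $2\delta$, with the Cauchy–Schwarz inequality for the remainder, gives
$$\mathbb E\sup_{x\in T'}\langle\zeta,x\rangle\le2\delta\sqrt m+C\int_\delta^\infty\ln N(t,T')\,dt.\tag{16}$$
By Sudakov's inequality and the choice $\delta=m^{-1/4}w(T')$, the right side is at most $Cm^{1/4}w(T')$. This balancing is the one used by Bourgain (1991) for the slicing problem.

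Apply this bound to the sets $T_l$ of Lemma 6. We obtain
$$\mathbb E\sup_{x\in T}\langle\zeta,x\rangle\le C\sum_{2^l\le2n^2}(l+1)2^{l(3/4-1/V_2)}\le Cn^{3/2-2/V_2}\ln n.$$
Together with (15) this proves (b).

(c) Use (15), and apply (16) to the whole set $T$ with $m=n^2$ and $\delta=n^{-1/V_2}$. ■

Part (a) reflects the classical link between the entropy exponent one for convex sets and Hilbert–Schmidt ellipsoids (see Dudley, 1967).

## 4. Main Result and Examples

The bounds of Sections 2 and 3 have the same exponent. Recall $\beta$ from (1), and put
$$V^*=\frac{4(2+V_1)}{6+V_1}.$$
This is the solution of $\gamma(V^*)=2/(2+V_1)$. For $1<V_1<2$ it lies in $(12/7,2)$.

**Theorem 8** *Let $\psi$ be as in Section 2, $V_1\in(0,2)\setminus\{1\}$ and $V_1\le V_2\le\infty$.*

*(a) There are a constant $D$ and an admissible family on a countable space, satisfying B2, such that for every $n$*
$$\inf_{\hat f}\ \sup_P\ \big[\mathbb EQ(\hat f)-Q(f^*)\big]\ge cn^{-\beta}.$$
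*The infimum is over all estimators, and the supremum is over the distributions for which B1 holds.*

*(b) For every admissible family and every distribution satisfying B1 and B2, and every $\alpha\in(0,1)$,*
$$\mathbb P\Big(Q(f_n)-Q(f^*)\le C\,\ell_n\,n^{-\beta}+C\,\frac{\ln(2/\alpha)}n\Big)\ge1-\alpha.$$
*Here $\ell_n=\ln n$ if $V_1>1$ and $V^*\le V_2<2$, and $\ell_n=1$ in all other cases. In particular, $\mathbb EQ(f_n)-Q(f^*)\le C\ell_nn^{-\beta}$.*

**Proof** For $V_1>1$, part (a) is Theorem 4. For $V_1<1$ it is Lemma 1, since $\mathcal F_0$ satisfies both assumptions.

For (b), apply Theorem 5 to $f_n$, for which $Q_n(f_n)\le Q_n(f^*)$. If $V_1<1$, use Lemma 7(a). If $V_1>1$ and $V_2<\infty$, use Lemma 7(b) or (c) with the exponent $\max(V_2,3/2)$, for which B2 also holds. When $V_2<V^*$, the resulting bound on $\Delta_n$, including its logarithm, is $O(n^{-2/(2+V_1)})$. Finally, if $V_1>1$ and $V_2=\infty$, then $\beta=0$ and the claim follows from boundedness. ■

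**Example 1** *Let $V_1<1$, as in Rejchel (2012). For our losses and admissible families, his rate $n^{-2/(2+V_1)}$ cannot be improved. It also remains valid with no assumption on the entropy for the empirical measure of pairs.*

**Example 2** *Let $V_1=6/5$ and $V_2=19/10$, so that both exponents lie in the customary range. The empirical term suggests the rate $n^{-5/8}$. The worst-case minimax rate is the slower $n^{-21/38}$, up to a logarithm. Theorems 4 and 5 together show that $\sup_{P\in\mathcal P}\Delta_n\ge cn^{-21/38}$ for large $n$. Thus the degenerate component dominates, and no change of estimator removes its effect.*

**Example 3** *Let $V_2=\infty$. For $V_1$ slightly below one, $f_n$ converges faster than $n^{-2/3}$ on every admissible family satisfying B1. For $V_1$ slightly above one, there is such a family on which the worst-case excess risk of every estimator stays bounded away from zero.*

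**Remark 9** *Some cases remain open. For $V_1=1$ our arguments give the exact rate $n^{-2/3}$ when $1\le V_2<12/7$, but they do not determine the exponent when $V_2>12/7$. We do not know whether the factor $\ell_n$ is needed. The upper bounds use smoothness of $\psi$, which Rejchel (2012) does not require. Finally, all rates concern the excess risk over $f^*$. The distributions $P_a$ are not required to have their unrestricted optimal rule in $\mathcal F$, so the lower bound $n^{-\gamma(V_2)}$ is not claimed for well-specified models.*
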